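\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{The marginalization paradox is\\ conditional strong inconsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 1973 Dawid, Stone, and Zidek showed that an improper prior can give a
marginal posterior which no prior on the parameter of interest reproduces.
In 1976 Stone described a second defect, strong inconsistency. The first can
occur without the second. We prove that every marginalization paradox
nevertheless becomes a strong inconsistency when the prior is conditioned on a
suitable event. A converse also holds. For any dominated model, a prior is free
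of the paradox in all extensions of the experiment if and only if no smaller
prior is strongly inconsistent. No invariance or continuity is assumed, and
posteriors may be improper.

The criterion is an isoperimetric condition that can be checked. It gives an
explicit classification of all locally finite priors for a normal mean.
Structural inference with bounded errors on a connected Lie group is shown to be
always free of the paradox exactly when the group has polynomial growth. An
example shows that the standard reference prior algorithm can produce the
paradox, contrary to what has been conjectured.

{\it Keywords:} {\bf Marginalization paradox; strong inconsistency; coherence;
improper posterior; structural inference; polynomial growth; reference prior}
\end{abstract}

\tableofcontents

\section{Introduction}

The marginalization paradox is perhaps the best known argument against improper
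priors. It led Lindley to declare that ``impropriety must go''
\citep[p.~218]{DSZ}. Proper priors never produce the paradox, and some improper
priors do. This leaves the question of which impropriety must go.

Consider first the example of \citet{SD}. Let $X_1$ and $X_2$ be independent
and exponential with rates $\gamma\eta$ and $\eta$, and use the prior
$\pi(\gamma)\,d\gamma\,d\eta$ with $\pi$ a probability density. The ratio
$Z=X_2/X_1$ has density $\gamma(\gamma+z)^{-2}$. The posterior density of
$\gamma$ is proportional to $\pi(\gamma)\gamma(\gamma+z)^{-3}$. It depends only
on $z$, but no prior combined with the likelihood from $z$ will give it. This is
the paradox.

The example has a second defect. The variable $S=\eta(\gamma X_1+X_2)$ has a
gamma law with shape $2$ given the parameters, and with shape $3$ given the
data. The bet $e^{-S}-1/8$ is therefore fair according to every posterior, while
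its expected gain is $1/8$ for every parameter value. This is strong
inconsistency in the sense of \citet{Stone76}.

A normal sample with the prior $d\mu\,d\sigma/\sigma$ suggests that the two
defects meet here by accident. That prior gives a marginalization paradox for
$\mu/\sigma$ \citep[Section~6.1]{Dawid}, but it is coherent, so there is no such
bet \citep{HS78}. The paradox has accordingly often been treated as a formal
error. \citet{TTL} locate the error within the theory of R\'enyi, extended so
that posteriors may be improper: a conditional law given $(x,z)$ that is free of
$x$ need not be a conditional law given $z$. Related diagnoses are given by
\citet{CP} and \citet{W03}. They explain why the two calculations may disagree.
They do not say when this happens, or whether it does any harm.

Theorem~\ref{main} answers both questions. Whenever a parameter $\Gamma$ gives a
marginalization paradox, there is a set $C$ such that the prior conditioned on
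$\Gamma\in C$ is strongly inconsistent. In the normal example it suffices to
learn that $\mu/\sigma$ lies in a suitable bounded set. Conditioning on an event
of infinite mass is one of the operations that \citet{TTL} allow, so the defect
is present in their theory too. Conversely, a strong inconsistency in any part
of a prior can be turned into a marginalization paradox by one further parameter
and one further observation. Together these facts characterize the priors that
remain free of the paradox however the experiment is extended. The class is much
larger than the class of proper priors. It contains the flat prior for every
dominated location model, in every dimension.

The closest earlier result appears to be that of \citet{LS}. They prove that a
continuous coherent inference, for a continuous model with a compact parameter
space, comes from a proper prior. Lemma~\ref{forward} below can be seen as a
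counterpart without topology, for priors and posteriors that may be improper.
\citet{DSZ} analyse priors and reductions that come from a group, whereas all
measurable reductions are covered here. \citet{Sudderth} and \citet{W07} remove
the paradox by widening the notion of a posterior, using finitely additive
priors and limits in probability respectively. We keep the original requirement
of a $\sigma$-finite prior. The relation between strong inconsistency and
approximation by proper priors is treated by \citet{HS89}, \citet{EF}, and
recently \citet{DS}. The idea of requiring coherence on every part of the space
is modelled on the supramenable groups of \citet{Rosenblatt}; see also
\citet{KMR}.

\section{Characterization of paradox-free priors}
\label{sTheory}

Let $f(x\mid\theta)$ be a family of probability densities with respect to a
$\sigma$-finite measure $\mu$. A prior is a nonzero $\sigma$-finite measure $\pi$
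on $\Omega_\Theta$. Put
\[
J_\pi(d\theta,dx)=f(x\mid\theta)\,\pi(d\theta)\,\mu(dx),
\qquad m_\pi(x)=\int f(x\mid\theta)\,\pi(d\theta).
\]
The posterior is $f(x\mid\theta)\pi(d\theta)$ up to a factor depending on $x$.
It is improper when $m_\pi(x)=\infty$. Conventions and some routine facts are
collected in Appendix~\ref{sApp}.

Let $\Gamma=\psi(\Theta)$ and $Z=\phi(X)$. Their laws need not be
$\sigma$-finite, so we fix probability measures $\lambda$ and $\nu$ with the
same null sets as these two laws. The pair $(\Gamma,Z)$ is a \emph{reduction} if
the sampling law of $Z$ depends only on $\gamma$ and the posterior of $\Gamma$
depends only on $z$. Precisely, there are finite jointly measurable functions
$p_\gamma(z),q_\gamma(z)\ge0$ with
\begin{align}
\pr^\theta(Z\in dz)&=p_{\psi(\theta)}(z)\,\nu(dz)
   \quad\text{for almost all $\theta$}, \label{R1}\\
J_\pi(\Gamma\in d\gamma,\,X\in dx)&=q_\gamma(\phi(x))\,\lambda(d\gamma)\,\tau(dx),
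   \label{R2}
\end{align}
where $\tau$ is $\sigma$-finite and has the same null sets as the law of $X$.
The reduction is \emph{compatible} if Bayes' formula holds for some prior density
$\alpha$, that is, if
\begin{equation}\label{compat}
\alpha(\gamma)\,p_\gamma(z)=\beta(z)\,q_\gamma(z)
\qquad\text{$\lambda\otimes\nu$-almost everywhere}
\end{equation}
for some measurable $\alpha,\beta$ with values in $(0,\infty)$. Otherwise it is
a \emph{marginalization paradox}.

An \emph{extension} is a dominated model with parameter $(\theta,\xi)$ and data
$(X,Y)$ in which $X$ still has density $f(\cdot\mid\theta)$, together with a
prior $\pi(d\theta)K(d\xi\mid\theta)$ where $K$ is a probability kernel. No new
impropriety is thus introduced. The original model is an extension of itself. We
call $\pi$ \emph{safe} if no extension has a marginalization paradox.

The prior is \emph{strongly inconsistent} if there are a bounded measurable
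$w(\theta,x)$ and an $\epsilon>0$ such that
\begin{equation}\label{SI}
\E^\theta w(\theta,X)\ge\epsilon,
\qquad \int w(\theta,x)f(x\mid\theta)\,\pi(d\theta)\le0,
\end{equation}
for almost all $\theta$ and almost all $x$ with $m_\pi(x)<\infty$. For proper
posteriors this is the usual notion. An improper posterior assigns no price to
the bet, and imposes no constraint. Define finally the isoperimetric constant
\begin{equation}\label{h}
h(\pi)=\inf_{u,v}\frac{\int|u(\theta)-v(x)|\,dJ_\pi}{\int|u|\,d\pi},
\end{equation}
where $0\ne u\in L^1(\pi)$ and $v$ is real and measurable. It is enough to
consider $u,v\ge0$. The constant is zero when some integrable functions of the
parameter can be estimated with arbitrarily small relative error.

\begin{theo}\label{main}
The following are equivalent for any dominated model and any prior $\pi$.
\begin{enumerate}
\item[(i)] The prior $\pi$ is safe.
\item[(ii)] No prior $\pi'\le\pi$ is strongly inconsistent.
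\item[(iii)] $h(\pi')=0$ for every prior $\pi'\le\pi$.
\end{enumerate}
Furthermore:
\begin{enumerate}
\item[(a)] Let $(\Gamma,Z)$ be a marginalization paradox, and let
$B_1\subset B_2\subset\cdots$ be measurable with union $\Omega_\Gamma$. Then some
$B_n$ contains a set $C$ such that the restriction $\pi_C$ of $\pi$ to
$(\Gamma\in C)$ is a strongly inconsistent prior.
\item[(b)] If $\pi$ is not safe, then some extension with proper posteriors has a
marginalization paradox in which $\Gamma$ and $Z$ take at most three values.
\end{enumerate}
\end{theo}

The proof consists of three lemmas. The first is a separation argument of a
familiar kind \citep{HS78,HS89}. Its analogue for graphs is due to \citet{BW}.

\begin{lem}\label{dual}
A prior is strongly inconsistent if and only if $h=h(\pi)>0$. In that case
\eqref{SI} holds with $|w|\le1$, $\epsilon=h$, and equality in both places.
\end{lem}

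\begin{proof}
Assume \eqref{SI}, and let $u,v\ge0$ give a finite numerator in \eqref{h}. Then
$\int v\,m_\pi\,d\mu<\infty$, so $v=0$ almost everywhere on $(m_\pi=\infty)$.
Hence
\[
\epsilon\int u\,d\pi\le\int w\,(u-v)\,dJ_\pi\le\|w\|_\infty\int|u-v|\,dJ_\pi,
\]
and $h>0$.

Assume $h>0$. The differences $u(\theta)-v(x)$ of $J_\pi$-integrable functions
form a subspace of $L^1(J_\pi)$. By \eqref{h} the functional
$u-v\mapsto h\int u\,d\pi$ is well defined there, with norm at most one. The
Hahn--Banach theorem gives $|w|\le1$ with $\int w(u-v)\,dJ_\pi=h\int u\,d\pi$.
The choice $v=0$ gives the first equality. The choice $u=0$ gives the second,
since the law of $X$ is $\sigma$-finite on $(m_\pi<\infty)$.
\end{proof}

\begin{lem}\label{forward}
Let $(\Gamma,Z)$ be a reduction. If $h(\pi_C)=0$ whenever $\lambda(C)>0$ and $C$
is contained in some $B_n$, then the reduction is compatible.
\end{lem}

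\begin{proof}
The assumption gives approximate solutions of \eqref{compat}. The work is to
prevent them from degenerating in the limit. By Appendix~\ref{sDens} we may
assume that every $p_\gamma$ is a probability density, and that $p_\gamma$ and
$q_\gamma$ are positive on the same set $S_\gamma$.

\emph{Step 1: cells.} Put
\[
\kappa(\gamma,\gamma')=\int_{S_\gamma}p_\gamma\min(1,q_{\gamma'}/q_\gamma)\,d\nu\in[0,1].
\]
This is positive exactly when $\nu(S_\gamma\cap S_{\gamma'})>0$. Since $L^1(\nu)$
is separable, $\Omega_\Gamma$ can be partitioned into countably many measurable
cells $C_i$ with the following properties. Each cell lies in some $B_n$. Within
a cell, $\|p_\gamma-p_{\gamma'}\|_1\le1/4$. For some integer $N_i$ and all
$\gamma\in C_i$, the event $N_i^{-1}\le q_\gamma\le N_i$ has probability at least
$3/4$ under $p_\gamma$. Cells of measure zero are discarded.

For $\gamma,\gamma'\in C_i$, both $q_\gamma$ and $q_{\gamma'}$ lie in
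$[N_i^{-1},N_i]$ with probability at least $1/4$ under $p_\gamma$. Therefore
$\kappa\ge c_i=1/(4N_i^2)$ on $C_i\times C_i$. Let $\bar\kappa_{ij}$ be the
average of $\kappa$ over $C_i\times C_j$ with respect to $\lambda\otimes\lambda$.
Call the two cells adjacent if $\bar\kappa_{ij}>0$. This relation is symmetric.

For the union $D$ of the cells in a connected component, put
$S_D=\{z:\int_Dp_\gamma(z)\,\lambda(d\gamma)>0\}$. By Fubini's theorem these sets
are essentially disjoint for distinct components, and
$\nu(S_\gamma\setminus S_D)=0$ for almost all $\gamma\in D$. It is hence enough to
solve \eqref{compat} on one component $D$. Let $C_1$ be one of its cells.

\emph{Step 2: approximate solutions.} Let $C$ be a finite union of cells and let
$\eta>0$. Choose $u,v\ge0$ such that the ratio in \eqref{h} for $\pi_C$ is at most
$\eta$. Let $\alpha\lambda$ be the image of $u\pi_C$ under $\psi$, with $\alpha$
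finite, and let $\beta\nu$ be the image of $v\tau$ under $\phi$. By \eqref{R1} and
\eqref{R2}, the images of $uJ_{\pi_C}$ and $vJ_{\pi_C}$ under $(\Gamma,Z)$ have
densities $\alpha p$ and $\beta q$ on $C\times\Omega_Z$. Taking images does not
increase total variation, so
\begin{equation}\label{approx}
\int_C\delta\,d\lambda\le\eta\int_C\alpha\,d\lambda,
\qquad\text{where }\ \delta(\gamma)=\|\alpha(\gamma)p_\gamma-\beta q_\gamma\|_1 .
\end{equation}
Here $0<\int_C\alpha\,d\lambda<\infty$.

\emph{Step 3: a Harnack inequality.} Let $\gamma,\gamma'\in C$, and put
$t=\min(1,q_{\gamma'}/q_\gamma)$ on $S_\gamma$ and $t=0$ elsewhere. Since
$tq_\gamma\le q_{\gamma'}$,
\begin{equation}\label{H}
\kappa(\gamma,\gamma')\alpha(\gamma)
\le\int t\beta q_\gamma\,d\nu+\delta(\gamma)
\le\alpha(\gamma')+\delta(\gamma')+\delta(\gamma).
\end{equation}
Write $\bar\alpha_i$ and $\bar\delta_i$ for averages over $C_i$. Averaging
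\eqref{H} over either variable gives, for $\gamma\in C_i\subset C$,
\begin{equation}\label{H1}
c_i\bar\alpha_i\le\alpha(\gamma)+\delta(\gamma)+\bar\delta_i,
\qquad
c_i\alpha(\gamma)\le\bar\alpha_i+\delta(\gamma)+\bar\delta_i .
\end{equation}
Multiply the first inequality by $\kappa(\gamma,\gamma')$, use \eqref{H}, and
average over $C_i\times C_j$. The result is
$c_i\bar\kappa_{ij}\bar\alpha_i\le\bar\alpha_j+3\bar\delta_i+\bar\delta_j$.
If $C_i$ and $C_j$ are joined by a path of adjacent cells in $C$, it follows that
\begin{equation}\label{H2}
\bar\alpha_i\le M\Big(\bar\alpha_j+\int_C\delta\,d\lambda\Big),
\end{equation}
where $M$ depends only on the path.

\emph{Step 4: the limit.} Let $D_n$ be finite connected unions of cells that
contain $C_1$ and increase to $D$. For $C=D_n$, inequality \eqref{H2} gives
$\int_C\alpha\,d\lambda\le M_n(\bar\alpha_1+\int_C\delta\,d\lambda)$ with $M_n$
independent of $u$ and $v$. Use \eqref{approx} with $\eta=2^{-n-1}/M_n$. Then
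$\int_C\alpha\,d\lambda\le2M_n\bar\alpha_1$, and rescaling gives
$\alpha_n,\beta_n,\delta_n$ with
\[
\bar\alpha_{n,1}=1,\qquad\int_{D_n}\delta_n\,d\lambda\le2^{-n}.
\]
Call $\gamma\in D$ good if $\delta_n(\gamma)\to0$. Almost all $\gamma\in D$ are
good. Apply \eqref{H2} in both directions along a fixed path from $C_1$ to $C_i$,
and then apply \eqref{H1}. This shows that
\[
0<\liminf_n\alpha_n(\gamma)\le\limsup_n\alpha_n(\gamma)<\infty
\qquad\text{for every good $\gamma$.}
\]

Choose good points $\gamma_1,\gamma_2,\ldots$ for which $S=\bigcup_kS_{\gamma_k}$
has maximal $\nu$-measure. Then $\nu(S_\gamma\setminus S)=0$ for every good
$\gamma$. Along a diagonal subsequence, for every $k$, the numbers
$\alpha_n(\gamma_k)$ converge to some $a_k\in(0,\infty)$ and
$\beta_nq_{\gamma_k}\to a_kp_{\gamma_k}$ almost everywhere. So $\beta_n$
converges almost everywhere on $S$ to a positive finite function $\beta$. Put
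$\beta=1$ at the remaining points. If $\gamma$ is good and $a$ is a limit point of
$\alpha_n(\gamma)$ along the subsequence, then Fatou's lemma gives
$ap_\gamma=\beta q_\gamma$ almost everywhere. Thus $a$ equals
$\alpha(\gamma)=\int\beta q_\gamma\,d\nu$. This function is measurable, it is
positive and finite at good points, and it solves \eqref{compat} on $D$.
\end{proof}

\begin{lem}\label{back}
If $h(\pi')>0$ for some prior $\pi'\le\pi$, then there is an extension with a
paradox as described in Theorem~\ref{main}(b).
\end{lem}

\begin{proof}
Write $\pi'=a\pi$ with $0\le a\le1$. Let $w$ be the bet of Lemma~\ref{dual} for
$\pi'$, and put $\epsilon=h(\pi')/4$. Fix sets $A_k$ of finite $\pi$-measure that
increase to $\Omega_\Theta$. We ignore the $\mu$-null set of $x$ for which some
$\int_{A_k}f(x\mid\theta)\,\pi(d\theta)$ is infinite.

We first add an integer observation $N$ that makes the posterior from $\pi'$
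proper, and find a bet $W(\theta,x,n)$ with
\begin{equation}\label{W}
|W|\le1,\qquad\E^\theta W=\epsilon,\qquad\E_{\pi'}(W\mid X,N)=0 .
\end{equation}
If $m_{\pi'}(x)<\infty$, put $N=0$ and $W=w/4$. Otherwise write
$\Lambda(d\theta)=f(x\mid\theta)\pi'(d\theta)$. Let $F_0=\emptyset$, and let $F_n$
be the first $A_k$ with $\Lambda(A_k)>2\Lambda(F_{n-1})$. The sets
$R_n=F_n\setminus F_{n-1}$ partition $\Omega_\Theta$, and the numbers
\[
b_n=\frac1{\Lambda(R_n)}\int_{F_{n-1}}w\,d\Lambda
\]
satisfy $|b_n|\le1$ and $b_1=0$. All of this is measurable in $x$. For
$\theta\in R_n$ let
\[
(N,W)=\big(n,\ (w+b_n)/2\big)\quad\text{or}\quad(N,W)=\big(n-1,\ -b_n/2\big),
\]
each with probability $1/2$. The mean of $W$ given $(\theta,x)$ is $w/4$. The
posterior given $(x,n)$ is proportional to $\Lambda$ on $R_n\cup R_{n+1}$, where
$R_0=\emptyset$, so it is proper. The posterior mean of $W$ vanishes for $n=0$
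since $b_1=0$, and for $n\ge1$ since
\[
\int_{R_n}(w+b_n)\,d\Lambda=\int_{F_n}w\,d\Lambda=b_{n+1}\Lambda(R_{n+1}).
\]
This proves \eqref{W}.

Now let the new parameter $\Gamma$ take the values $-1,0,1$ with conditional
prior probabilities $a/2$, $1-a$, $a/2$. The new observation is $Y=(N,Z)$. If
$\gamma=0$, put $Z=0$ and let $N$ be the first $k$ with $\theta\in A_k$. If
$\gamma=\pm1$, draw $N$ as above, and then let $Z=z\in\{-1,1\}$ with probability
$(1+\gamma zW)/2$. The extension is dominated, and its posteriors are proper.

Given $(x,n,0)$ the posterior of $\Gamma$ is concentrated at $0$. For
$\gamma,z\in\{-1,1\}$, equation \eqref{W} gives
\[
\pr(Z=z\mid\theta,\gamma)=\frac{1+\gamma z\epsilon}2,
\qquad\pr(\Gamma=\gamma\mid x,n,z)=\frac12 .
\]
So $(\Gamma,Z)$ is a reduction. The likelihood ratio of $\gamma=1$ to $\gamma=-1$
differs for the two outcomes $z=\pm1$, while the posterior odds are the same.
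Hence \eqref{compat} has no solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{dual} shows that (ii) and (iii) are equivalent, and
Lemmas~\ref{dual} and~\ref{forward} give (a). Lemma~\ref{back} shows that (i)
implies (iii).

Suppose that an extension has a paradox. By Lemma~\ref{forward}, some restriction
$\tilde\pi$ of its prior has $h(\tilde\pi)>0$ in the extended model. The marginal
$\pi'$ of $\tilde\pi$ on $\Omega_\Theta$ satisfies $0\ne\pi'\le\pi$, and the
corresponding law of $(\Theta,X)$ is $J_{\pi'}$. Every pair $u(\theta),v(x)$ can
also be used in the extended model, so $h(\pi')\ge h(\tilde\pi)>0$. Thus (iii)
implies (i), and (b) follows from Lemma~\ref{back}.
\end{proof}

\section{Examples}

\subsection{Recurrence and growth}

The first condition below is the recurrence condition that \citet{Eaton}
introduced to prove admissibility. The second adapts the usual argument that
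groups of subexponential growth are supramenable.

\begin{cor}\label{suff}
The prior $\pi$ is safe in each of the following cases.
\begin{enumerate}
\item[(a)] The posterior is proper, and for every $B$ with $0<\pi(B)<\infty$ the
infimum of $\int[u(\theta)-\E(u\mid x)]^2\,dJ_\pi$ over $u\in L^2(\pi)$ with
$u\ge1_B$ is zero.
\item[(b)] There are a parameter $r(\theta)\ge0$, a statistic $\hat r$, and a
$c>0$ such that $K=\sup_\theta\E^\theta e^{c|\hat r-r|}<\infty$ and
$\int e^{-\epsilon r}\,d\pi<\infty$ for all $\epsilon>0$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\pi'\le\pi$ be a prior. In case (a) choose $B$ with $\pi'(B)>0$, and put
$v=\E(u\mid x)$. With norms in $L^2(J_{\pi'})$ we have $\|u\|^2\ge\pi'(B)$, so
$s=\|u-v\|/\|u\|$ can be made arbitrarily small. The pair $u^2,v^2$ and the
Cauchy--Schwarz inequality give $h(\pi')\le s(2+s)$.

In case (b) take $u=e^{-\epsilon r}$ and $v=e^{-\epsilon\hat r}$ with
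$\epsilon<c$. By convexity,
$\E^\theta|u-v|\le u\,\E^\theta(e^{\epsilon|\hat r-r|}-1)\le uK\epsilon/c$.
Hence $h(\pi')\le K\epsilon/c$.
\end{proof}

Let $X$ be exponential with rate $\theta$. The prior $\theta^{b-1}d\theta$ is
safe if and only if $b=0$. For $b=0$ use $r=|\log\theta|$, $\hat r=|\log X|$, and
$c=1/2$. For other $b>-1$ use the bet $\pm(e^{-\theta x}-2^{-b-1})$, and for
$b\le-1$ use $w=1$. It is well known that replacing $d\eta$ by $d\eta/\eta$
repairs the example of Stone and Dawid. The repair holds in every extension, and
for every reduction.

Let $X$ be Poisson with mean $\theta$. The prior $\theta^{b-1}d\theta$ is safe if
and only if $b>0$. For $b>0$ use $r=\sqrt\theta$ and $\hat r=\sqrt X$. The error
is at most $|X-\theta|/\sqrt\theta$ for $\theta\ge1$ and at most $X+1$ for
$\theta<1$, so $c=1$ works. For $b\le0$ restrict the prior to $(0,1)$ and bet on
$X=0$. The same bet, with the success probability restricted to $(0,1/2)$, shows
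that Haldane's prior for a binomial observation is not safe. The two priors that
motivate \citet{TTL} can hence lead to a paradox even after further data have
made the posterior proper.

\subsection{The normal mean}

Let $X\sim N(\theta,I_d)$, and put $Q_k=k+[0,1)^d$ for $k\in\mathbb Z^d$. A prior
fails to be safe exactly when its mass grows geometrically along some path, with
an extra charge for long steps.

\begin{theo}\label{normal}
A locally finite prior $\pi$ is not safe if and only if there are an $L>0$,
distinct $k_0,k_1,\ldots\in\mathbb Z^d$, and numbers $0<a_n\le\pi(Q_{k_n})$ with
\begin{equation}\label{chain}
a_{n+1}\ge2a_n\exp\big\{\tfrac12(|k_{n+1}-k_n|-L)_+^2\big\}\qquad\text{for all $n$.}
\end{equation}
\end{theo}

\begin{proof}
For given $u,v\ge0$ write $e(\theta)=\E^\theta|u(\theta)-v(X)|$.

Assume \eqref{chain}, and put $\pi'=\sum_na_n\pi(\cdot\mid Q_{k_n})$, with
normalized conditional laws. Let $\theta\in Q_{k_n}$, $\theta'\in Q_{k_{n+1}}$,
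$\Delta=|\theta-\theta'|$, $t=a_{n+1}/a_n$, and $L'=L+\sqrt d$. Then
$\log t\ge\Delta^2/2-L'\Delta$. Under $\pr^\theta$ the log likelihood ratio of
$\theta'$ to $\theta$ is $\Delta U-\Delta^2/2$ with $U$ standard normal. Therefore
\[
\int\min\{f(x\mid\theta),\,tf(x\mid\theta')\}\,dx\ge c=\pr(U\ge L'),
\]
and the triangle inequality gives
$c\,[u(\theta)-u(\theta')]\le e(\theta)+te(\theta')$. Averaging over the two cubes
gives
\[
c\,a_n(\bar u_n-\bar u_{n+1})\le a_n\bar e_n+a_{n+1}\bar e_{n+1}.
\]
Sum over $n$ and use $a_n\le a_{n+1}/2$. It follows that $h(\pi')\ge c/4$.

Assume instead that \eqref{chain} has no solution. Let $\pi'\le\pi$ be a prior,
put $b_k=\pi'(Q_k)$, and fix $\epsilon>0$ and a large $L\ge4\sqrt d$. Start from a
cube of positive mass, and move to new cubes as long as \eqref{chain} can be
satisfied with $a_n=b_{k_n}$. This must stop. After a translation and a scaling of
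$\pi'$, which leave $h(\pi')$ unchanged, we then have
\[
b_0=1,\qquad b_k\le2\exp\{\tfrac12(|k|-L)_+^2\}\quad\text{for all $k$.}
\]
Take $u(\theta)=(e^{-\epsilon|\theta|}-e^{-\epsilon L/2})_+$ and $v(x)=u(x)$. Then
$e(\theta)\le\eta e^{-\epsilon|\theta|}$ with $\eta=\E^0e^{\epsilon|X|}-1$. The
cubes with $|k|\le L$ contribute at most
\[
\eta\Big(\int u\,d\pi'+2(2L+1)^de^{-\epsilon L/2}\Big)
\]
to $\int e\,d\pi'$. On a cube with $|k|=L+s>L$ we have $u=0$ and
$e(\theta)\le\pr^\theta(|X|\le L/2)\le\exp\{-\frac12(s+L/4)^2\}$. These cubes
contribute at most
\[
\sum_{|k|>L}2e^{-(|k|-L)L/4-L^2/32}\le2e^{L-L^2/32}\sum_ke^{-|k|}.
\]
Finally $\int u\,d\pi'\ge e^{-\epsilon\sqrt d}-e^{-\epsilon L/2}$. Letting
$L\to\infty$ gives $h(\pi')\le\eta$, and letting $\epsilon\to0$ gives $h(\pi')=0$.
\end{proof}

The prior $(1+e^\theta)\,d\theta$ is therefore not safe, although \citet{DS} show
that it is permissible and hence not strongly inconsistent. The flat prior is
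safe in every dimension. For $d\ge3$ its Eaton chain is a transient random walk,
so safety is strictly weaker than recurrence.

\subsection{Structural inference}

\citet{DSZ} directed the paradox against the structural inference of
\citet{Fraser}, and \citet{TTL} reject this criticism. Its exact scope is
determined by the group.

Let $G$ be a connected Lie group with right Haar prior $\pi$. Let $|g|$ be the
distance to the identity in a left invariant Riemannian metric. The group has
\emph{polynomial growth} if $\pi(|g|\le r)\le A(1+r)^k$ for some $A$ and $k$ and all
$r$. A \emph{structural model} has data $(\theta E,V)$, where $(E,V)$ has a fixed
law and the error $E\in G$ has a density given the ancillary $V$. By right
invariance, the posterior given $(t,v)$ is the law of $tE^{-1}$ given $V=v$.

\begin{theo}\label{group}
\begin{enumerate}
\item[(a)] If $G$ has polynomial growth, then $\pi$ is safe for every structural
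model in which $|E|$ has moments of all orders. For $G=\R^d$ no moments are needed.
\item[(b)] Otherwise there is a structural observation $Y$ with bounded error such
that every structural model, combined with an independent observation $Y$ on the
same parameter, has a marginalization paradox.
\end{enumerate}
In particular, all structural models on $G$ with bounded errors are free of the
paradox if and only if $G$ has polynomial growth.
\end{theo}

\begin{proof}
(a) Let $\pi'\le\pi$ be a prior. Take $u(\theta)=(1+\epsilon|\theta|)^{-k-1}$, which
is integrable, and $v=u(\theta E)$. Since $|\theta E|$ and $|\theta|$ differ by at
most $|E|$, we get $h(\pi')\le\E(1+\epsilon|E|)^{k+1}-1$. This tends to zero with
$\epsilon$.

For $G=\R^d$ put $u_c(\theta)=e^{-\epsilon|\theta-c|}$. The function
$I(c)=\int u_c\,d\pi'$ is bounded, so some $c$ has $I(c)\ge\frac12\sup I$. Then
\[
\int|u_c(\theta+E)-u_c(\theta)|\,\pi'(d\theta)\le I(c)\min(3,\,e^{\epsilon|E|}-1),
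\]
and $h(\pi')=0$ by bounded convergence.

(b) A connected Lie group has polynomial growth if and only if every $\ad\xi$, for
$\xi$ in its Lie algebra $\mathfrak g$, has purely imaginary spectrum
\citep{Guivarch,Jenkins}. So some $\ad\xi$ has an eigenvalue with positive real
part. Let $\mathfrak h$ be the real spectral subspace of $\ad\xi$ for the
eigenvalues with real part at most zero. It is a subalgebra containing $\xi$. It
is its own normalizer, because $\ad\xi$ is invertible on
$\mathfrak g/\mathfrak h$. The closed subgroup
$H=\{g:\operatorname{Ad}(g)\mathfrak h=\mathfrak h\}$ thus has Lie algebra
$\mathfrak h$. The element $\exp\xi$ fixes a point of the manifold
$M=H\backslash G$, and its Jacobian there is
$\exp(-\operatorname{tr}_{\mathfrak g/\mathfrak h}\ad\xi)\ne1$. By
Appendix~\ref{sHom}, no measure on $M$ with a positive finite density is
$G$-invariant.

Let $g$ be uniform on the unit ball of $G$, let $n\ge1$ be geometric, and let $B$
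be a fair coin with values $0$ and $1$, all independent. Given these, let $U$ be
uniform on the ball of radius $1/n$. Put
\[
E'=g^BU,\qquad Y=(\theta E',g,n).
\]
The combined data are equivalent to $T=\theta E'$ and the ancillary
$V^*=(g,n,V,E^{-1}E')$, and this is again a structural model with bounded error.
As in \citet{DSZ}, we reduce by the subgroup: $\Gamma=H\Theta$ and $Z=(HT,V^*)$.
The sampling law of $Z$ is that of $(\gamma E',V^*)$, and the posterior of $\Gamma$
is the law of $(Ht)E'^{-1}$ given $V^*$. So $(\Gamma,Z)$ is a reduction. Suppose
that it is compatible, with prior $\rho=\alpha\lambda$. We show that $\rho$ is
invariant, which is a contradiction.

Start with $\gamma\sim\rho$, draw $z$ from the model, and draw $\gamma'$ from the
posterior. With $q$ normalized, \eqref{compat} shows that the joint density is
$\beta(z)q_\gamma(z)q_{\gamma'}(z)$. This is symmetric in $\gamma$ and $\gamma'$.
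Here $\gamma'=\gamma S$ with $S=g^BU\tilde U^{-1}g^{-\tilde B}$, where
$(\tilde B,\tilde U)$ is a conditionally independent copy of $(B,U)$ given $V^*$.
The pair $(g,n)$ is a function of $z$, and the Borel field is countably generated.
Hence, for almost all $g$ and all $n$, the expression
\begin{equation}\label{sym}
\E\big[\rho(C\cap C'S^{-1})\mid g,n\big]
\end{equation}
is symmetric in the sets $C,C'$ of finite $\rho$-measure.

Given $(g,n)$, the events $B-\tilde B=1$ and $B-\tilde B=-1$ both have probability
$c_n=\E\operatorname{Var}(B\mid V^*)$. Conditioning also on $U$ gives
\[
c_n\ge\E\operatorname{Var}(B\mid V,E^{-1}g^B).
\]
The right side is free of $n$. It is positive unless $(V,E^{-1})$ and $(V,E^{-1}g)$
have singular laws. Translation is continuous in $L^1$, so it is positive for all
$g$ near the identity. For the same reason $s\mapsto\rho(C\cap C's^{-1})$ is
continuous. As $n\to\infty$, the distance from $S$ to $g^{B-\tilde B}$ tends
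uniformly to zero. Take the limit in \eqref{sym} along a subsequence where $c_n$
converges. For almost all $g$ near the identity we find that
$\rho(C\cap C'g^{-1})+\rho(C\cap C'g)$ is symmetric in $C$ and $C'$. The choice
$C'=Cg$ gives
\[
\rho(C)+\rho(C\cap Cg^2)=\rho(Cg)+\rho(Cg\cap Cg^{-1})
\]
whenever $\rho(C)+\rho(Cg)<\infty$. If such a set $C$ is disjoint from $Cg^2$, or
is fixed pointwise by $g^2$, this says that $\rho(C)=\rho(Cg)$. Every Borel set is a
countable disjoint union of sets of these two kinds. The subgroup that preserves
$\rho$ therefore contains a set of positive Haar measure. It is then open, and so
it equals $G$.
\end{proof}

Translations, scalings, and rigid motions fall under (a). The location-scale group
falls under (b). So do the triangular matrices with positive diagonal and the
matrices with positive determinant, in dimension two or more. Coherence of the
right Haar prior is ensured by amenability \citep{HS78}, which is a strictly weaker
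requirement than polynomial growth.

\subsection{Reference priors}

The reference priors of \citet{B79} avoid the classical examples of the paradox.
It has been conjectured that they always avoid it; see \citet{Vaccarino} for a
recent mention. Corollary~\ref{suff}(b) suggests where to look for a
counterexample: a flat prior loses its protection when the estimation error grows
with the parameter. Let
\[
Z\sim N(\gamma,1),\qquad Y\mid Z\sim N(\eta e^{-\gamma Z},1),
\qquad(\gamma,\eta)\in\R^2,
\]
with $\gamma$ the parameter of interest. Multiplication by $e^{-2\gamma z}$ turns
the $N(\gamma,1)$ density into the $N(-\gamma,1)$ density. The Fisher information
is therefore
\[
I=\begin{pmatrix}1+\eta^2(1+\gamma^2)&\eta\gamma\\ \eta\gamma&1\end{pmatrix},
\qquad\det I=1+\eta^2 .
\]
The algorithm of \citet{BB} takes $\pi(\eta\mid\gamma)\propto I_{\eta\eta}^{1/2}$ and
\[
\pi(\gamma)\propto\exp\Big\{\tfrac12\int\pi(\eta\mid\gamma)
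\log(\det I/I_{\eta\eta})\,d\eta\Big\}
\]
on compact sets, and then passes to the limit. On rectangles both factors are
constant, so the reference prior is $d\gamma\,d\eta$. Integration over $\eta$
multiplies the likelihood from $Z$ by $e^{\gamma z}$, and gives
\[
\Gamma\mid y,z\ \sim\ N(2z,1).
\]
This is a paradox, since $e^{\gamma z}$ is not of the form
$\alpha(\gamma)/\beta(z)$. The same factor appears for every prior
$\pi(\gamma)\,d\gamma\,d\eta$, so other compact sets do not help. The example
concerns the standard algorithm, which includes no check of coherence. The event
$|\gamma-2Z|>1$ shows directly that the flat prior is strongly inconsistent here.

\section{Final remarks}

Both sides of the debate are partly confirmed. The step from the full posterior to
a reduced Bayes formula is not valid for general unbounded laws, as \citet{TTL}
point out. Its failure is still informative. By Theorem~\ref{main}(a) it proves
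that the same prior is strongly inconsistent given an event concerning only the
parameter of interest. If an improper law is interpreted through its conditional
laws, then this is an objection to the law itself.

Lindley's remedy, on the other hand, goes further than the paradox requires. Of the
implications
\[
\text{proper}\ \Rightarrow\ \text{recurrent}\ \Rightarrow\ \text{safe}
\ \Rightarrow\ \text{not strongly inconsistent},
\]
none can be reversed. This is shown by the flat prior for a normal mean in
dimensions one and three, and by the prior $d\mu\,d\sigma/\sigma$.

Two limitations should be noted. All models here are dominated. Also, a prior that
is not safe need not show a paradox before the experiment is extended. The added
observation in Lemma~\ref{back} may depend on $X$, and we do not claim that it can
always be chosen independent of $X$ given the parameters. For structural models
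Theorem~\ref{group}(b) achieves this, and without any new parameter.

\appendix

\section{Appendix on measure theory}
\label{sApp}

\subsection{Conventions}

All spaces are standard Borel, densities are jointly measurable, and
$0\cdot\infty=0$. The image of a nonzero $\sigma$-finite measure is a countable sum
of finite measures. It hence has the same null sets as some probability measure.
If it is absolutely continuous with respect to a probability measure, then it has
a density with values in $[0,\infty]$, found by applying the Radon--Nikodym theorem
to each term. This gives $\lambda$ and $\nu$ in Section~\ref{sTheory}, and $\beta$
in Step~2 of Lemma~\ref{forward}.

\subsection{The densities of a reduction}
\label{sDens}

The use of densities in \eqref{R1} and \eqref{R2} is no restriction in a dominated
model. For almost all $\theta$ the law $\pr^\theta$ gives no mass to $(m_\pi=0)$,
so the sampling law of $Z$ is absolutely continuous with respect to $\nu$. The
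posterior is absolutely continuous with respect to $\pi$, so the posterior of
$\Gamma$ is absolutely continuous with respect to $\lambda$. Finiteness of $q$ says
that this posterior is $\sigma$-finite.

By \eqref{R1}, a set $A$ is null for the law of $(\Gamma,Z)$ if and only if
$\iint_Ap\,d\lambda\,d\nu=0$. By \eqref{R2} the same holds with $q$ in place of $p$.
The sets $(p>0)$ and $(q>0)$ thus agree almost everywhere, and they can be made
equal by a change on a null set. The null set of $\gamma$ for which $p_\gamma$ is
not a probability density can then be discarded.

\subsection{Invariant measures}
\label{sHom}

Let $j(\gamma,g)$ be the absolute Jacobian of $\gamma\mapsto\gamma g$ on
$M=H\backslash G$ with respect to a Riemannian volume. Suppose that an invariant
measure has a positive finite density $r$. By Fubini's theorem there is a $\gamma$
with $r(\gamma g)j(\gamma,g)=r(\gamma)$ for almost all $g$. Let $k$ fix $\gamma$, and
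replace $g$ by $kg$. Since $j(\gamma,kg)=j(\gamma,k)j(\gamma,g)$, it follows that
$j(\gamma,k)=1$. Stabilizers are conjugate, so every element of $G$ has absolute
Jacobian one at each of its fixed points.

\end{document}
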